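\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{proposition}{\bfseries Proposition}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{assumption}{\bfseries Assumption}
\newtheorem{remark}{\bfseries Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\LARGE \bf Finite-Time Exact Ratio Consensus Attains Its\\ Worst-Case Running Time on Almost All Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of communication rounds taken by finite-time exact ratio consensus, the averaging routine in the distributed Alternating Direction Method of Multipliers (ADMM) of Jiang and Charalambous. This number is set by the degree of a minimal polynomial at each node, which is at most the number of nodes $n$. We prove that this worst case is typical. Let each directed link be present independently with probability $p$, and let $\Delta=np(1-p)$. There are absolute constants $C,c>0$ such that, if $\Delta\ge C\log n$, then with probability at least $1-e^{-c\Delta}$ the degree equals $n$ at every node. On such a digraph, no node can determine the exact average from its own iterates in fewer than $n-1$ rounds, even if it knows the whole network. The result holds for every choice of one self-weight and one nonzero outgoing weight per node that depends only on the out-degrees. The range of $p$ and the probability bound are optimal up to the values of $C$ and $c$. As a by-product, in the same range the adjacency, Laplacian and random walk matrices of a random digraph are controllable from every single node.
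\end{abstract}

\section{Introduction}

\subsection{Motivation}

\IEEEPARstart{W}{hen} the nodes of a directed graph (digraph) minimize the sum of their private costs by ADMM, each optimization step calls for one network-wide average. Jiang and Charalambous \cite{JC} compute this average by finite-time exact ratio consensus (FTERC): every node runs a linear iteration and extrapolates the limit from its own iterates. The number of iterates that node $v_j$ uses is the degree $M_j+1$ of a minimal polynomial. Their fully distributed algorithm, FD-ADMM-FTDT, spends $\max_j M_j+1$ rounds on every step after the first.

The value of this design depends on how large $M_j$ is. It equals $1$ on the complete digraph and $n-1$ on the directed cycle. The experiments in \cite{JC} use random digraphs, and one might hope that $M_j$ is small on typical well-connected networks. Failing that, one might hope to save rounds by a better extrapolation or by retuning the weights from the out-degrees. We show that, on almost all digraphs, none of this saves a single round over the directed cycle.

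\subsection{Related Work}

Two lines of research are relevant: \emph{(i)} finite-time consensus and \emph{(ii)} controllability of random networks.

In the first, extrapolation through minimal polynomials was introduced in \cite{SH}, made decentralized with Hankel matrices in \cite{Yuan}, and combined with ratio consensus in \cite{Char}. The degree is related to distances and equitable partitions in \cite{Yuan}. Distances say little about a uniformly random digraph, whose diameter is typically two. Weights designed from the full topology are studied in \cite{HJOV,WO}. Structural controllability \cite{Lin} gives $M_j=n-1$ for Lebesgue-almost all weights on a strongly connected digraph with self-loops. It gives no information about the particular weights that ratio consensus uses.

In the second line, O'Rourke and Touri \cite{OT} proved Godsil's conjecture that almost all undirected graphs are controllable. The closest work to ours is that of Luh and O'Rourke \cite{LO}. They establish controllability for matrices with independent entries, including adjacency matrices of random digraphs with fixed $p$. For undirected graphs, Lopatto and Luh \cite{LL} treat eigenvalue gaps and vanishing eigenvector entries of adjacency matrices with average degree above a power of $\log n$, and \cite{CLNW} treats the combinatorial Laplacian of dense graphs. Several of these works also give quantitative estimates, which we do not. They do not cover the ratio consensus matrix, whose entries are coupled through the degrees. To our knowledge, the range $\Delta\ge C\log n$ is new even for adjacency matrices of digraphs.

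Our proof uses several known ideas. Exchanging links between two nodes so as to keep degrees fixed appears in \cite{Cook,CLNW}. Ruling out eigenvectors with large concentration probability is the strategy of \cite{TVsimple}. Replacing rows by sparser ones is due to Kahn, Koml\'os and Szemer\'edi \cite{KKS}, was simplified in \cite{TVdet}, and rests on a Fourier argument of Hal\'asz \cite{Halasz}.

\subsection{Our Contributions}

Throughout, links are independent with probability $p$, and $\Delta=np(1-p)$.
\begin{enumerate}
\item For $\Delta\ge C\log n$, we prove that $M_j=n-1$ at all nodes with probability at least $1-e^{-c\Delta}$. Each node may use any self-weight and any nonzero common weight on its outgoing links, provided these depend only on the out-degrees. The proof adds two steps to the ideas above. One merges two nodes in order to fix the eigenvalue while randomness remains. The other carries out row replacement for an unknown eigenvalue and for rows with different distributions.
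\item We deduce that, on these digraphs, exact averaging from a node's own iterates takes exactly $n-1$ rounds, and $k$ steps of FD-ADMM-FTDT take $(k+3)n-1$ rounds.
\item We give examples showing that the range of $p$ and the probability are optimal up to constants. Further examples show that the lower bound needs both exactness and the restriction to a node's own iterates.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} collects background, and Section~\ref{sec:problem} describes the model. The results are stated in Section~\ref{sec:main}, and the main theorem is proved in Section~\ref{sec:analysis}. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusions} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}

A digraph $\mathcal G$ has nodes $v_1,\dots,v_n$, where $n\ge2$. Its adjacency matrix $A=[a_{li}]$ has $a_{li}=1$ if $v_i$ transmits to $v_l\ne v_i$, and $a_{li}=0$ otherwise. The out-degree $\mathcal D_i^+$ is the sum of column $i$. We write $e_i$ for the $i$th coordinate vector and $\one$ for the all-ones vector. Logarithms are natural.

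For a subspace $E$ of complex column vectors, $E^\perp$ is the space of row vectors $g$ with $gu=0$ for all $u\in E$. The set $\supp E$ consists of the indices $i$ such that $u_i\ne0$ for some $u\in E$. A \emph{matching} is a collection of disjoint pairs of indices; the pairs need not be links of $\mathcal G$.

\subsection{Finite-Time Exact Ratio Consensus}

Ratio consensus uses the column stochastic matrix
\begin{equation}\label{eq:standard}
P=(I+A)\diag\big(1/(1+\mathcal D_i^+)\big).
\end{equation}
One round performs the updates $y^{t+1}=Py^t$ and $x^{t+1}=Px^t$, where $y^0$ holds the inputs and $x^0=\one$. If $\mathcal G$ is strongly connected, then $y_j^t/x_j^t$ tends to $\bar y=\one\T y^0/n$.

Let $M_j+1$ be the least degree of a nonzero polynomial $q$ with $e_j\T q(P)=0$, and let $M_{\max}=\max_jM_j$. By the Cayley--Hamilton theorem, $M_j\le n-1$. Given this polynomial, FTERC recovers $\bar y$ from the iterates of $v_j$ at times $0,\dots,M_j$ \cite{Char}. FD-ADMM-FTDT \cite{JC} allots
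\begin{equation}\label{eq:schedule}
t_1=4(M_{\max}+1)-1,\qquad t_{\max}=M_{\max}+1
\end{equation}
rounds to its first step and to each later step, respectively.

We use the following form of the Popov--Belevitch--Hautus test.

\begin{proposition}\label{prop:pbh}
For any $n\times n$ matrix $P$, we have $M_j<n-1$ if and only if some complex right eigenvector of $P$ has $j$th entry zero.
\end{proposition}
\begin{IEEEproof}
The space $\{u\in\C^n:e_j\T P^tu=0\text{ for all }t\ge0\}$ has dimension $n-1-M_j$ and contains every such eigenvector. It is $P$-invariant, so if it is nonzero it contains one.
\end{IEEEproof}

\subsection{Two Classical Inequalities}

Chernoff's bound states that a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. The Raikov--Kneser inequality \cite{Kneser} states that nonempty compact sets $L,L'\subseteq\mathbb R/\mathbb Z$ satisfy
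\begin{equation}\label{eq:kneser}
|L+L'|\ge\min\{1,|L|+|L'|\},
\end{equation}
where $|\cdot|$ denotes Lebesgue measure.

\section{Problem Formulation}\label{sec:problem}

We consider the following networks and weights.

\begin{assumption}\label{ass:graph}
The entries $a_{li}$, $l\ne i$, are independent and equal $1$ with probability $p\in(0,1)$, which may depend on $n$.
\end{assumption}

For $p=1/2$ this is the uniform distribution on labeled digraphs.

\begin{assumption}\label{ass:weights}
The weight matrix is $P=S+AW$, where $S$ and $W$ are real diagonal matrices and $W$ is invertible. Both are functions of $(\mathcal D_1^+,\dots,\mathcal D_n^+)$, fixed before the digraph is drawn.
\end{assumption}

Thus node $v_i$ keeps $S_{ii}$ times its value and broadcasts $W_{ii}$ times its value. The matrix \eqref{eq:standard} is one example. The rule may also use $n$, $p$, the node labels and the out-degrees of all other nodes.

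An \emph{extrapolation rule with $t$ rounds} at node $v_j$ is a Borel function of $\mathcal G$ and $y_j^0,\dots,y_j^t$. Since $\mathcal G$ determines the iterates $x^t$ and all minimal polynomials, such a rule has these for free. Arithmetic is exact. The problem is to find the least $t$ for which some rule returns $\bar y$.

\section{Main Results}\label{sec:main}

\subsection{Degree of the Minimal Polynomials}

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ with the following property. Suppose that Assumptions~\ref{ass:graph} and~\ref{ass:weights} hold and that $\Delta=np(1-p)\ge C\log n$. Then
\[
\Pr\big(M_j=n-1\text{ for all }j\big)\ge1-e^{-c\Delta}.
\]
\end{theorem}

The proof is in Section~\ref{sec:analysis}. On this event $\mathcal G$ is strongly connected, because every input affects the iterates of every node. For $p=1/2$, the conclusion holds for all but an exponentially small fraction of digraphs.

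\begin{corollary}\label{cor:control}
Suppose that Assumption~\ref{ass:graph} holds and $\Delta\ge C\log n$. Let $B$ be one of the matrices
\[
A,\qquad \diag(A\one)-A,\qquad \diag(\one+A\one)^{-1}(I+A).
\]
With probability at least $1-e^{-c\Delta}$, the pair $(B,e_j)$ is controllable for every $j$.
\end{corollary}
\begin{IEEEproof}
The matrix $P=B\T$ satisfies Assumption~\ref{ass:weights} for the reversed digraph, which has the same distribution as $\mathcal G$. The equality $M_j=n-1$ says that $e_j,Be_j,\dots,B^{n-1}e_j$ are linearly independent.
\end{IEEEproof}

\subsection{Number of Communication Rounds}

\begin{theorem}\label{thm:rounds}
Under the hypotheses of Theorem~\ref{thm:main}, suppose also that $\one\T P=\one\T$. With probability at least $1-e^{-c\Delta}$, the following hold.
\begin{enumerate}
\item At every node, every extrapolation rule with at most $n-2$ rounds fails to return $\bar y$ for Lebesgue-almost every $y^0$.
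\item At every node, some rule with $n-1$ rounds returns $\bar y$ for all $y^0$.
\item With the weights \eqref{eq:standard}, the schedule \eqref{eq:schedule} takes $(k+3)n-1$ rounds for $k\ge1$ ADMM steps. This is its largest possible value on $n$ nodes.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Work on the event of Theorem~\ref{thm:main}. Suppose that $\one\T=e_j\T q(P)$ with $\deg q\le n-2$. Then $q\neq0$ and $e_j\T q(P)(P-I)=0$, which contradicts $M_j=n-1$. Hence there is a real vector $h$ with $\one\T h\ne0$ and $e_j\T P^th=0$ for $0\le t\le n-2$.

Along any line $y^0+\mathbb Rh$, the observations of $v_j$ up to time $n-2$ are constant, while $\bar y$ takes each value once. A rule is therefore correct at no more than one point of the line, and Fubini's theorem gives 1).

The rows $e_j\T P^t$, $0\le t\le n-1$, form a basis, so $\one\T$ is a combination of them. This gives 2). Substituting $M_{\max}=n-1$ in \eqref{eq:schedule} gives 3).
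\end{IEEEproof}

\begin{remark}
On these digraphs, an implementation of FTERC that stops before round $n-1$, for instance because of a floating-point rank test, is an approximate averaging method. Our constants are not optimized, and $C$ is far too large for the theorems to apply at the sizes simulated in \cite{JC}.
\end{remark}

\section{Observability Analysis}\label{sec:analysis}

By Proposition~\ref{prop:pbh}, we must exclude eigenvectors that vanish at a given node. We show that such an eigenvector forces a certain sum of random signs to take a prescribed value. This is unlikely unless the sum is highly concentrated, and Proposition~\ref{prop:rich} below rules that out.

We use the absolute constants
\[
\epsilon=\frac1{300},\quad b=\frac{13}{\epsilon^2},\quad r=\lceil2e^4b^2\rceil,\quad \nu=\frac1{8r^2},
\]
and the parameters
\[
m=\lfloor\epsilon^2n/12\rfloor,\qquad \tau=e^{-\nu\epsilon\Delta/2}.
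\]
Since $C\log n\le\Delta\le n/4$, taking $C$ large makes both $n$ and $\Delta$ as large as we wish. In particular, we may assume that
\begin{equation}\label{eq:large}
m\ge n/b,\qquad n\le e^m,\qquad e^{-m}\le\tau\le1/2.
\end{equation}

\subsection{Rewiring With Fixed Out-Degrees}

Fix $j$ and let $\I=\{1,\dots,n\}\setminus\{j\}$. Let $K(z)$ be the $n\times(n-1)$ matrix obtained by deleting column $j$ from
\[
(P-zI)W^{-1}=A+(S-zI)W^{-1}.
\]
Write $K_l(z)$ for its rows, and put $E(\lambda)=\ker K(\lambda)\subseteq\C^{\I}$. By Proposition~\ref{prop:pbh},
\begin{equation}\label{eq:bad}
M_j<n-1\iff E(\lambda)\ne\{0\}\text{ for some }\lambda\in\C.
\end{equation}
The rows indexed by $\I$ form a square matrix $K_\I(z)$. In it, $z$ appears in every diagonal entry and nowhere else, so its determinant has degree $n-1$. Hence $K(z)$ has rank $n-1$ over the field $\C(z)$. The row $K_j(z)$ does not involve $z$.

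For a pair $\pi=\{l,l'\}$ with $l<l'$, define
\[
T_\pi=\{i\in\I\setminus\pi:a_{li}\ne a_{l'i}\},\qquad \xi_{\pi,i}=a_{li}-a_{l'i}.
\]
Each node in $T_\pi$ transmits to exactly one member of the pair, and the sign $\xi_{\pi,i}$ records which. We call $K_l+K_{l'}$ the \emph{sum row} of $\pi$, and $K_l-K_{l'}$ its \emph{difference row}.

For a matching $\Pi$, let $\F_\Pi$ record the sets $T_\pi$, $\pi\in\Pi$, and all entries of $A$ except the $a_{li}$ with $l\in\pi\in\Pi$ and $i\in T_\pi$. Conditionally on $\F_\Pi$:
\begin{itemize}
\item the signs $\xi_{\pi,i}$, for $\pi\in\Pi$ and $i\in T_\pi$, are independent and uniform on $\{-1,1\}$;
\item all out-degrees are fixed, and hence so are $S$ and $W$;
\item the sum rows and the rows of unmatched indices are fixed;
\item the difference row of $\pi$ equals $g_\pi(z)+\sum_{i\in T_\pi}\xi_{\pi,i}e_i\T$ for a fixed row $g_\pi(z)$.
\end{itemize}

For a subspace $E\subseteq\C^\I$ and a set $T\subseteq\I$, define the concentration probability
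\[
\varrho(E,T)=\max_g\Pr\Big(g+\sum_{i\in T}\xi_ie_i\T\in E^\perp\Big),
\]
where $g$ ranges over row vectors and the $\xi_i$ are independent uniform signs. Given $\F_\Pi$, and for fixed $\lambda$ and $E$, the difference row of $\pi$ at $z=\lambda$ lies in $E^\perp$ with probability at most $\varrho(E,T_\pi)$.

Conditioning on some signs shows that $\varrho$ cannot increase when $T$ grows. Adding maximizers shows that $\varrho(E,T_1\cup T_2)\ge\varrho(E,T_1)\varrho(E,T_2)$ for disjoint $T_1,T_2$. For distinct $l,l'\in\I$ we have $T_{\{l,l'\}}\subseteq T_{\{j,l\}}\cup T_{\{j,l'\}}$, and therefore
\begin{equation}\label{eq:triangle}
\varrho(E,T_{\{l,l'\}})\ge\varrho(E,T_{\{j,l\}})\,\varrho(E,T_{\{j,l'\}}).
\end{equation}

\subsection{Auxiliary Estimates}

The first lemma follows Koml\'os's standard argument against sparse null vectors.

\begin{lemma}\label{lem:support}
With probability at least $1-ne^{-\Delta/16}$, for all $\lambda\in\C$, every nonzero left or right null vector of $K_\I(\lambda)$ has more than $\epsilon n$ nonzero entries.
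\end{lemma}
\begin{IEEEproof}
A Bernoulli($p$) variable can be sampled as a fair coin with probability $2\min\{p,1-p\}\ge2\Delta/n$, and as a constant otherwise. Consider a combination of $s$ independent such variables with nonzero coefficients. If at least one is a fair coin, the combination vanishes with probability at most $1/2$. Overall it vanishes with probability at most
\[
1-\tfrac12\big(1-e^{-2s\Delta/n}\big)\le\exp\big(-\tfrac14\min\{1,s\Delta/n\}\big).
\]

Suppose that a right null vector has support $U$, with $1\le s=|U|\le\epsilon n$. Then the submatrix $A_{\I\setminus U,U}$ has a null vector without zero entries. This statement does not involve $\lambda$, $S$ or $W$. The submatrix has $n-1-s$ independent rows, and some $s-1$ of them span its row space.

Fix $U$ and the indices of these $s-1$ rows, and condition on the rows. If their common kernel contains a vector without zero entries, fix one. The other $n-2s\ge n/2$ rows must annihilate it. The probability for a given $s$ is thus at most
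\[
\binom ns\binom n{s-1}\exp\big(-\tfrac18\min\{n,s\Delta\}\big).
\]
If $s\Delta\le n$, this is at most $n^{2s}e^{-s\Delta/8}\le e^{-\Delta/16}$. Otherwise it is at most $(e/\epsilon)^{2\epsilon n}e^{-n/8}\le e^{-n/16}\le e^{-\Delta/16}$. The same argument applied to $A\T$ covers left null vectors. Summing the at most $2\epsilon n$ terms completes the proof.
\end{IEEEproof}

We say that a pair $\pi$ \emph{misses} a set $F\subseteq\I$ if $|T_\pi\cap F|<\epsilon\Delta/2$.

\begin{lemma}\label{lem:sampler}
Fix a matching $\Pi$. With probability at least $1-e^{-m}$, every $F\subseteq\I$ with $|F|\ge\epsilon n$ is missed by at most $m$ pairs of $\Pi$.
\end{lemma}
\begin{IEEEproof}
For fixed $F$, the numbers $|T_\pi\cap F|$, $\pi\in\Pi$, are independent binomial variables. Their means are at least $2p(1-p)(|F|-2)\ge\epsilon\Delta$. By Chernoff's bound and a union bound over $F$ and over sets of $m$ pairs, the failure probability is at most $4^ne^{-\epsilon\Delta m/8}$. Since $n\le bm$, this is at most $e^{-m}$ for large $\Delta$.
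\end{IEEEproof}

A \emph{lazy row on $T$} is a random row vector that vanishes outside $T$ and has independent entries on $T$. Each of these equals $0$ with probability $1-\nu$ and each of $\pm1$ with probability $\nu/2$. The next lemma is a version of the comparison in \cite{Halasz,KKS,TVdet}.

\begin{lemma}\label{lem:lazy}
Let $Y$ be a lazy row on $T$, and let $s=|T\cap\supp E|$. Then
\[
\varrho(E,T)\le\frac1r\Pr(Y\in E^\perp)+e^{-2\nu s}.
\]
\end{lemma}
\begin{IEEEproof}
For $i\in T$, let $w_i$ be the class of $e_i\T$ modulo $E^\perp$. Exactly $s$ of these classes are nonzero. Choose a $\mathbb Q$-linear map from their rational span to $\mathbb Q$ that is injective on the finite set $\{\sum_ic_iw_i:c_i\in\{-1,0,1\}\}$. Applying it and clearing denominators, we may assume that the $w_i$ are integers. This preserves $s$ and the two quantities
\begin{align*}
\varrho(E,T)&=\max_a\Pr\Big(\sum_i\xi_iw_i=a\Big),\\
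\Pr(Y\in E^\perp)&=\Pr\Big(\sum_iY_iw_i=0\Big).
\end{align*}
Put $f(\theta)=\sum_i\sin^2(2\pi w_i\theta)$ for $\theta\in\mathbb R/\mathbb Z$; in this proof $\pi$ is the usual constant. Fourier inversion, applied to $\sum_i\xi_iw_i$ and to $2\sum_iY_iw_i$, gives
\begin{align*}
\varrho(E,T)&\le\int\prod_i|\cos(2\pi w_i\theta)|\,d\theta\le\int e^{-f/2}\,d\theta,\\
\Pr(Y\in E^\perp)&=\int\prod_i\big(1-2\nu\sin^2(2\pi w_i\theta)\big)\,d\theta\\
&\ge\int e^{-f/(2r^2)}\,d\theta.
\end{align*}
The last step uses $1-x\ge e^{-2x}$ for $0\le x\le1/2$.

Let $L(t)=\{\theta:f(\theta)\le t\}$. Since $\sqrt f$ is subadditive, the $r$-fold sumset of $L(t)$ lies in $L(r^2t)$. If $r^2t<s/2=\int f\,d\theta$, then $|L(r^2t)|<1$, and \eqref{eq:kneser} yields $|L(t)|\le|L(r^2t)|/r$. Splitting the integral below at $t=s/(2r^2)$, we obtain
\begin{align*}
\int e^{-f/2}\,d\theta&=\frac12\int_0^\infty e^{-t/2}|L(t)|\,dt\\
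&\le\frac1{2r}\int_0^\infty e^{-t/2}|L(r^2t)|\,dt+e^{-s/(4r^2)}\\
&=\frac1r\int e^{-f/(2r^2)}\,d\theta+e^{-2\nu s}.
\end{align*}
This proves the lemma.
\end{IEEEproof}

\subsection{Kernels With Large Concentration Probability}

Given a matching $\Pi$, call a subspace $E\subseteq\C^\I$ \emph{$\Pi$-rich} if $|\supp E|\ge\epsilon n$ and at least $3m$ pairs $\pi\in\Pi$ satisfy $\varrho(E,T_\pi)\ge\tau$.

\begin{proposition}\label{prop:rich}
Fix a matching $\Pi$ with $|\Pi|\ge n/2-1$. The probability that $E(\lambda)$ is $\Pi$-rich for some $\lambda\in\C$ is at most $2e^{-m}$.
\end{proposition}
\begin{IEEEproof}
The event of Lemma~\ref{lem:sampler} is determined by $\F_\Pi$. We condition on a value of $\F_\Pi$ for which it holds, and bound the conditional probability by $e^{-m}$. Only the signs remain random, and whether a given subspace is $\Pi$-rich does not depend on them.

Let $\mathcal A_{\lambda,E}$ be the event $E(\lambda)=E$. There are finitely many sign patterns, and each has finitely many $\lambda$ with $E(\lambda)\ne\{0\}$. So only finitely many $(\lambda,E)$ with $\Pi$-rich $E$ have $\Pr(\mathcal A_{\lambda,E})>0$. We bound the sum of these probabilities.

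Introduce independent rows $Y_1,\dots,Y_m$, independent of the signs. Each is obtained by choosing $\pi\in\Pi$ uniformly and then drawing a lazy row on $T_\pi$. Their distribution does not depend on $(\lambda,E)$.

\emph{Step 1: the lazy rows often annihilate $E$.}
Fix $(\lambda,E)$ with $E$ being $\Pi$-rich. Let $\Pi_E$ consist of the $3m$ pairs with the largest values of $\varrho(E,T_\pi)$, with ties broken by a fixed order. Let $\varrho_E\ge\tau$ be the least of these values. Then
\begin{equation}\label{eq:sorted}
\varrho(E,T_\pi)\le\varrho_E\quad\text{for all }\pi\in\Pi\setminus\Pi_E.
\end{equation}
Let $V$ be any space of rows with $\dim V\le n/2+4m$. We claim that
\begin{equation}\label{eq:onestep}
\Pr(Y_1\in E^\perp\setminus V)\ge\frac{r\varrho_E}{2b}.
\end{equation}
The codimension of $V$ is at least $\epsilon n$. Hence there is a set $F\subseteq\I$ with $|F|\ge\epsilon n$ such that the rows $e_i\T$, $i\in F$, are linearly independent modulo $V$. By Lemma~\ref{lem:sampler}, at least $m$ pairs of $\Pi_E$ miss neither $F$ nor $\supp E$. Let $\pi$ be such a pair, and let $Y$ be a lazy row on $T_\pi$. Lemma~\ref{lem:lazy} gives
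\[
\Pr(Y\in E^\perp)\ge r(\varrho_E-\tau^2)\ge r\varrho_E/2.
\]
Once the entries of $Y$ outside $F$ are fixed, at most one choice of its entries in $F$ places it in $V$. Therefore
\[
\Pr(Y\in V)\le(1-\nu)^{|T_\pi\cap F|}\le\tau\le\varrho_E.
\]
The difference of these two probabilities is at least $r\varrho_E/4$. A pair of this kind is chosen with probability at least $m/|\Pi|\ge2/b$, which proves \eqref{eq:onestep}.

Now fix signs for which $\mathcal A_{\lambda,E}$ holds. Let $V_0\subseteq E^\perp$ be the span, at $z=\lambda$, of the unmatched rows, the sum rows and the difference rows of $\Pi_E$. Then $\dim V_0\le n/2+1+3m$. Let $\mathcal A'_{\lambda,E}$ be the event that $\mathcal A_{\lambda,E}$ holds and that $Y_1,\dots,Y_m$ lie in $E^\perp$ and are linearly independent modulo $V_0$. Applying \eqref{eq:onestep} to $Y_t$ with $V=V_0+\operatorname{span}(Y_1,\dots,Y_{t-1})$, for $t=1,\dots,m$, gives
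\begin{equation}\label{eq:lower}
\Pr(\mathcal A'_{\lambda,E})\ge\Big(\frac{r\varrho_E}{2b}\Big)^m\Pr(\mathcal A_{\lambda,E}).
\end{equation}

\emph{Step 2: the lazy rows replace $m-1$ difference rows.}
For $J\subseteq\Pi$, let $H_J(z)$ be the matrix formed by $Y_1,\dots,Y_m$, the unmatched rows, the sum rows and the difference rows of $\Pi\setminus J$. Let $\mathcal B_{J,\lambda,E}$ be the event that
\[
\ker H_J(\lambda)=E,\qquad \operatorname{rank}H_J(\lambda)<\operatorname{rank}_{\C(z)}H_J(z).
\]
This event does not depend on the signs of the pairs in $J$.

Suppose that $\mathcal A'_{\lambda,E}$ holds. At $z=\lambda$, the difference rows of $\Pi\setminus\Pi_E$ span $E^\perp/V_0$. Factoring out $Y_1,\dots,Y_m$ lowers the dimension of this quotient by $m$. So there is a set $J'\subseteq\Pi\setminus\Pi_E$ of size $m$ such that the rows of $H_{J'}(\lambda)$ still span $E^\perp$.

The rank of $H_{J'}(z)$ over $\C(z)$ is at least $\dim E^\perp$. If it is larger, put back any one of the rows indexed by $J'$. If it is equal, then it is less than $n-1$, the rank of $K(z)$. In that case some row indexed by $J'$ raises the rank over $\C(z)$, and we put that row back. In both cases the kernel at $z=\lambda$ remains $E$. Thus $\mathcal B_{J,\lambda,E}$ holds for some $J\subseteq\Pi\setminus\Pi_E$ of size $m-1$.

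The difference rows of $J$ also lie in $E^\perp$ at $z=\lambda$. For fixed $J$, these $m-1$ events are independent of each other and of $\mathcal B_{J,\lambda,E}$. By \eqref{eq:sorted}, each has probability at most $\varrho_E$. Taking a union bound, and then extending the sum to all $J\subseteq\Pi$ of size $m-1$, we get
\begin{equation}\label{eq:upper}
\Pr(\mathcal A'_{\lambda,E})\le\varrho_E^{\,m-1}\sum_{|J|=m-1}\Pr(\mathcal B_{J,\lambda,E}).
\end{equation}

\emph{Step 3: summation over $(\lambda,E)$.}
From \eqref{eq:lower}, \eqref{eq:upper} and $\varrho_E\ge\tau$,
\[
\Pr(\mathcal A_{\lambda,E})\le\frac1\tau\Big(\frac{2b}r\Big)^m\sum_{|J|=m-1}\Pr(\mathcal B_{J,\lambda,E}).
\]
For fixed $J$, fewer than $n$ of the events $\mathcal B_{J,\lambda,E}$ can hold simultaneously. Indeed, $\lambda$ must be a root of any nonzero minor of $H_J(z)$ of the largest order. Such a minor has degree at most $n-1$, and $\lambda$ determines $E$. The number of sets $J$ is at most $\binom nm\le(eb)^m$. Hence, by \eqref{eq:large},
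\[
\sum_{(\lambda,E)}\Pr(\mathcal A_{\lambda,E})\le\frac n\tau\Big(\frac{2eb^2}r\Big)^m\le\frac n\tau e^{-3m}\le e^{-m},
\]
as required.
\end{IEEEproof}

\subsection{Merging Two Nodes}

For $l\in\I$, let $K^{(l)}(z)$ be the square matrix obtained from $K_\I(z)$ by adding the row $K_j$ to row $l$. It corresponds to redirecting to $v_l$ all links that enter $v_j$.

\begin{lemma}\label{lem:merge}
With probability at least $1-n^2\sqrt\tau$, the following holds for all $l\in\I$ and $\lambda\in\C$: if $\ker K^{(l)}(\lambda)=E(\lambda)\ne\{0\}$, then $\varrho(E(\lambda),T_{\{j,l\}})\ge\sqrt\tau$.
\end{lemma}
\begin{IEEEproof}
Fix $l$ and condition on $\F_\Pi$, where $\Pi$ consists of the single pair $\{j,l\}$. This fixes $T_{\{j,l\}}$ and the whole matrix $K^{(l)}(z)$. Since $K_j$ does not involve $z$, the determinant of $K^{(l)}(z)$ has degree $n-1$. Its roots $\lambda$ and the kernels $E'=\ker K^{(l)}(\lambda)$ are therefore fixed.

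The equality $E'=E(\lambda)$ requires the difference row of $\{j,l\}$ to annihilate $E'$. This has probability at most $\varrho(E',T_{\{j,l\}})$. Summing over the roots for which this value is below $\sqrt\tau$, and then over $l$, proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For $h=1,\dots,n$, let
\[
\Pi_h=\big\{\{l,l'\}:l\ne l',\ l+l'\equiv h\ (\mathrm{mod}\ n)\big\}.
\]
Each $\Pi_h$ is a matching that leaves at most two indices unmatched, and every pair belongs to exactly one of them. Suppose that the conclusions of Lemmas~\ref{lem:support} and~\ref{lem:merge} hold, and that no $E(\lambda)$ is $\Pi_h$-rich for any $h$. We show that $M_j=n-1$.

Otherwise, by \eqref{eq:bad}, $E=E(\lambda)\ne\{0\}$ for some $\lambda$. Since $E\subseteq\ker K_\I(\lambda)$, Lemma~\ref{lem:support} gives $|\supp E|>\epsilon n$. The singular matrix $K_\I(\lambda)$ also has a nonzero left null vector. Its support $X\subseteq\I$ satisfies $|X|>\epsilon n$, by the same lemma.

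Let $l\in X$. Then $K_l(\lambda)$ is a combination of the rows indexed by $\I\setminus\{l\}$. So the row space of $K^{(l)}(\lambda)$ contains $K_l(\lambda)$. It contains $K_l(\lambda)+K_j(\lambda)$ by definition, and hence it contains every row of $K(\lambda)$. It follows that $\ker K^{(l)}(\lambda)=E$, and Lemma~\ref{lem:merge} gives $\varrho(E,T_{\{j,l\}})\ge\sqrt\tau$.

By \eqref{eq:triangle}, every pair $\pi\subseteq X$ now satisfies $\varrho(E,T_\pi)\ge\tau$. Some $\Pi_h$ contains at least
\[
\frac1n\binom{|X|}2\ge\frac{\epsilon^2n}4\ge3m
\]
of these pairs. Thus $E$ is $\Pi_h$-rich, a contradiction.

Combining the two lemmas with Proposition~\ref{prop:rich}, and summing over $j$, the probability that some $M_j$ is less than $n-1$ is at most
\[
n^2e^{-\Delta/16}+n^3e^{-\nu\epsilon\Delta/4}+2n^2e^{-m}.
\]
Since $m\ge\Delta/b$ and $\Delta\ge C\log n$, this is at most $e^{-c\Delta}$ for $c=\nu\epsilon/8$ and sufficiently large $C$.
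\end{IEEEproof}

\section{Examples}\label{sec:examples}

Three examples mark the limits of the results. All use Assumption~\ref{ass:graph} and the weights \eqref{eq:standard}.

\subsection{Very Sparse and Very Dense Digraphs}

Let $p_*=\min\{p,1-p\}$, so that $p_*\le2\Delta/n$. If $p\le1/2$, call a node \emph{extreme} when it has no outgoing links. If $p>1/2$, call it extreme when it has all $n-1$. Nodes are extreme independently, each with probability $(1-p_*)^{n-1}$.

In the first case, an extreme node $v_i$ gives $Pe_i=e_i$. In the second, all extreme nodes have the same column in $P$. Either way, three extreme nodes give an eigenspace of dimension at least two. Every coordinate then vanishes on some eigenvector, so $M_j<n-1$ for all $j$.

This happens with probability at least $(1-p_*)^{3n}\ge e^{-12\Delta}$. Hence the probability in Theorem~\ref{thm:main} is optimal up to $c$.

Now let $\Delta\le(1-\eta)\log n$ for a fixed $\eta\in(0,1)$. The number of extreme nodes is binomial with mean at least $n^{\eta-o(1)}$, so it is at least three with probability tending to one. Hence the range of $p$ is optimal up to $C$ at both ends.

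\subsection{Approximate Averaging}

Fix $p\in(0,1)$ and put $\gamma=p^2/2$. By Chernoff's bound, with probability tending to one there are at least $\gamma n$ walks of length two from each node to each node. Every nonzero entry of $P$ is at least $1/n$, so
\[
P^2=\gamma\,\one\one\T/n+(1-\gamma)P'
\]
for a column stochastic matrix $P'$. Thus $x_j^t\ge\gamma$ for $t\ge2$, and $P^2$ contracts zero-sum vectors by the factor $1-\gamma$ in the $\ell_1$ norm. Since $y^t-\bar yx^t=P^t(y^0-\bar y\one)$, we obtain, for $t\ge2$,
\[
\Big|\frac{y_j^t}{x_j^t}-\bar y\Big|\le\frac{(1-\gamma)^{\lfloor t/2\rfloor}}{\gamma}\,\|y^0-\bar y\one\|_1.
\]
For inputs in $[-1,1]$, plain ratio consensus therefore reaches accuracy $\delta$ in $O(\log(n/\delta))$ rounds, with a constant depending on $p$. On the same digraphs, exact extrapolation takes $n-1$ rounds. It can be the faster of the two only when $\delta$ is exponentially small in $n$.

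\subsection{Using Incoming Messages Separately}

Fix $p>1/2$. Suppose that $v_j$ knows $\mathcal G$ and stores each incoming message, whereas FTERC keeps only their sum. Let $N$ index its in-neighbors, and let $R$ index the remaining nodes other than $v_j$. After two rounds, $v_j$ knows $y_j^0$, $y_N^0$ and $y_N^1$, and hence $A_{N,R}W_{R,R}\,y_R^0$.

Condition on row $j$ of $A$. Except with exponentially small probability, $|N|-|R|\ge(p-1/2)n$. The entries of $A_{N,R}$ are still independent. Each of its columns lies in the span of the preceding ones with probability at most $p^{|N|-|R|}$, because membership in that span determines at least $|N|-|R|$ entries from the others.

So, with probability tending to one, $A_{N,R}$ has full column rank for every $j$, and every node recovers all of $y^0$ in two rounds. Theorem~\ref{thm:rounds} is therefore a bound on extrapolation from a node's own iterates, and it does not extend to arbitrary protocols.

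\section{Conclusions and Future Directions}\label{sec:conclusions}

\subsection{Conclusions}

On random digraphs with $np(1-p)\ge C\log n$, the minimal polynomial of ratio consensus has full degree at every node with high probability. Each step of FD-ADMM-FTDT after the first then costs $n$ rounds, as it does on a directed cycle. Exact averaging cannot be brought below $n-1$ rounds by any other extrapolation from a node's own iterates, under any sum-preserving broadcast weights chosen from the out-degrees.

\subsection{Future Directions}

We do not know whether $M_j=n-1$ holds at all nodes with high probability as soon as $np(1-p)\ge(1+\eta)\log n$. Undirected graphs are also not covered, since rewiring them changes the merged matrix of Lemma~\ref{lem:merge}.

The last example suggests a way to speed up the ADMM iteration. It remains to determine how many rounds are needed on sparse digraphs when incoming messages are stored separately, and whether the required coefficients can be learned without global information.

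\begin{thebibliography}{99}

\bibitem{JC} W. Jiang and T. Charalambous, ``Fully distributed alternating direction method of multipliers in digraphs via finite-time termination mechanisms,'' arXiv:2107.02019, 2021.

\bibitem{SH} S. Sundaram and C. N. Hadjicostis, ``Finite-time distributed consensus in graphs with time-invariant topologies,'' in \emph{Proc. American Control Conference}, 2007.

\bibitem{Yuan} Y. Yuan, G.-B. Stan, L. Shi, M. Barahona, and J. Gon\c{c}alves, ``Decentralised minimum-time consensus,'' \emph{Automatica}, vol. 49, 2013.

\bibitem{Char} T. Charalambous, Y. Yuan, T. Yang, W. Pan, C. N. Hadjicostis, and M. Johansson, ``Distributed finite-time average consensus in digraphs in the presence of time delays,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 2, 2015.

\bibitem{HJOV} J. M. Hendrickx, R. M. Jungers, A. Olshevsky, and G. Vankeerberghen, ``Graph diameter, eigenvalues, and minimum-time consensus,'' \emph{Automatica}, vol. 50, 2014.

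\bibitem{WO} Z. Wang and C. J. Ong, ``Speeding up finite-time consensus via minimal polynomial of a weighted graph: a numerical approach,'' arXiv:1707.07380, 2017.

\bibitem{Lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol. 19, 1974.

\bibitem{OT} S. O'Rourke and B. Touri, ``On a conjecture of Godsil concerning controllable random graphs,'' \emph{SIAM J. Control Optim.}, vol. 54, 2016.

\bibitem{LO} K. Luh and S. O'Rourke, ``Eigenvectors and controllability of non-Hermitian random matrices and directed graphs,'' \emph{Electron. J. Probab.}, vol. 26, 2021.

\bibitem{LL} P. Lopatto and K. Luh, ``Tail bounds for gaps between eigenvalues of sparse random matrices,'' \emph{Electron. J. Probab.}, vol. 26, 2021.

\bibitem{CLNW} N. Christoffersen, K. Luh, H. H. Nguyen, and J. Wang, ``Eigenvalue gaps of the Laplacian of random graphs,'' arXiv preprint, 2025.

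\bibitem{Cook} N. A. Cook, ``On the singularity of adjacency matrices for random regular digraphs,'' \emph{Probab. Theory Related Fields}, vol. 167, 2017.

\bibitem{TVsimple} T. Tao and V. Vu, ``Random matrices have simple spectrum,'' \emph{Combinatorica}, vol. 37, 2017.

\bibitem{KKS} J. Kahn, J. Koml\'os, and E. Szemer\'edi, ``On the probability that a random $\pm1$-matrix is singular,'' \emph{J. Amer. Math. Soc.}, vol. 8, 1995.

\bibitem{TVdet} T. Tao and V. Vu, ``On random $\pm1$ matrices: singularity and determinant,'' \emph{Random Structures Algorithms}, vol. 28, 2006.

\bibitem{Halasz} G. Hal\'asz, ``Estimates for the concentration function of combinatorial number theory and probability,'' \emph{Period. Math. Hungar.}, vol. 8, 1977.

\bibitem{Kneser} M. Kneser, ``Summenmengen in lokalkompakten abelschen Gruppen,'' \emph{Math. Z.}, vol. 66, 1956.

\end{thebibliography}

\end{document}
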